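# Blind Reconstruction of Measures from Random Projections

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Tanguy [13, Theorem 4.1.6] proved that a fixed, finitely supported probability measure $\gamma_0$ on $\mathbb R^d$ is almost surely determined by its push-forwards under random linear maps whose ranks add up to more than $d$. In that theorem the maps are part of the data. We show that they can be withheld. Our results concern measures that are not carried by a linear hyperplane, and maps whose rows are independent with a density.

Section 2 sets up this blind problem. Its solutions can at best be unique up to a linear change of coordinates and the symmetries of $\gamma_0$.

In Section 3, we prove that this unicity holds at the *same* threshold as with known maps. The result covers every discrete measure, and more generally every measure of packing dimension below $1/(d(d+1))$. The competing measure and maps are arbitrary, and the threshold cannot be lowered.

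In Section 4, we turn to compactly supported measures of larger dimension. Below Hausdorff dimension 1, two unknown maps suffice if their ranks add up to more than $d$. Below packing dimension 1, finitely many unknown maps of any rank suffice, their number depending on $\gamma_0$. The value 1 is optimal for all ranks up to $(d+1)/2$: there is a one-dimensional measure that no number of such maps determines.

In Section 5, we return to finitely supported measures. We prove a stability estimate, and find the exact number of unit rows that guarantees recovery up to an isometry.

## 2 Introduction to Blind Reconstruction

### 2.1 Notations

- We fix $d\ge2$ and ranks $1\le d_i<d$ for $i\in[\![1,p]\!]$, and write $D:=\sum_i d_i$.
- $\mathcal H_{\mathbb P}$ is the assumption that the rows of the matrices $P_i\in\mathcal M_{d_i,d}(\mathbb R)$ are i.i.d. with a density on $\mathbb R^d$. We write $P=(P_i)_i$.
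- A Borel probability measure on $\mathbb R^d$ is *spanning* if no linear hyperplane has full mass. The symmetry group of $\gamma_0$ is $G:=\{g\in GL_d(\mathbb R): g\#\gamma_0=\gamma_0\}$. It is finite when $\gamma_0$ is spanning and finitely supported.
- $\dim_H\gamma_0$ and $\dim_P\gamma_0$ are the least Hausdorff and packing dimensions of a Borel set of full mass. We fix a $\sigma$-compact set $Z$ of full mass attaining both. By [10, Theorem 8.10],
$$\dim_H(\mathbb R^b\times Y)\le b+\dim_HY,\qquad \dim_H(\mathbb R^b\times Z^q)\le b+q\dim_PZ. \tag{1}$$
- For a random vector $X$, $\mathcal L(X)$ is the linear span of its coordinates, modulo almost-sure equality. It has dimension $d$ when the law of $X\in\mathbb R^d$ is spanning.
- $\mathbb K(x)$ is the field generated over $\mathbb K\subset\mathbb R$ by the entries of $x$. A tuple is *generic over* $\mathbb K$ if its entries are algebraically independent over $\mathbb K$.

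### 2.2 Reminders on the Reconstruction Problem

**Theorem 2.2.1 — Unicity with known maps [13, 14]**

Let $\gamma_0$ be finitely supported, and assume $\mathcal H_{\mathbb P}$ and $D>d$. Almost surely, $\gamma_0$ is the only probability measure $\gamma$ with $P_i\#\gamma=P_i\#\gamma_0$ for all $i$.

Still with known maps, Tachella, Chen and Davies [12] identify a bounded support of box dimension $s$ from $p$ generic maps of rank $k>s+d/p$. Lester and Sørensen [9] show that $O(d\log n\log\log n)$ generic directions separate all $n$-point multisets simultaneously.

Unknown maps have been studied under additional assumptions. In structure from motion [15, 7], the points are labelled consistently across views. Basu and Bresler [2] treat planar tomography with unknown angles under conditions on the moments of the object. The closest result to our Section 3 is due to Yao, Peng and Tsakiris [16]: a generic low-rank matrix is recovered, up to a common row permutation, after each column has been shuffled. In the present language, this covers generic atoms, equal weights, maps of rank one, and competitors with the same number of equally weighted atoms. We need none of these restrictions.

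### 2.3 The Blind Reconstruction Problem

**Problem 2.3.1 — Blind reconstruction**

Given $\nu_i:=P_i\#\gamma_0$, find all probability measures $\gamma$ on $\mathbb R^d$ and all matrices $Q_i\in\mathcal M_{d_i,d}(\mathbb R)$ such that
$$\forall i\in[\![1,p]\!],\quad Q_i\#\gamma=\nu_i. \tag{BRP}$$

For measures with second moments, these pairs $(\gamma,Q)$ are the zeros of the Blind Generalised Wasserstein Barycentre energy of [13, §5],
$$\mathcal E(\gamma,Q):=\sum_{i=1}^p\lambda_i\mathrm W_2^2(\nu_i,Q_i\#\gamma),\qquad\lambda_i>0.$$
A better understanding of its minimisers is among the questions left open in [13, §6.1].

We call a solution *trivial* if
$$\gamma=T\#\gamma_0,\qquad Q_i=P_ig_iT^{-1},\qquad\text{with } T\in GL_d(\mathbb R),\ g_i\in G. \tag{2}$$
Every such pair solves (BRP). Rescaling a row of $P_i$ and the corresponding row of $Q_i$ preserves both (BRP) and (2). Our conclusions under $\mathcal H_{\mathbb P}$ therefore also hold for rows drawn uniformly on the unit sphere.

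## 3 Blind Reconstruction Theory

From now on, $\gamma_0$ is spanning unless stated otherwise.

### 3.1 Solutions as couplings

A *realisation* of a solution $(\gamma,Q)$ is a random vector $(X,\xi_1,\dots,\xi_p)$ such that
$$X\sim\gamma,\qquad\xi_i\sim\gamma_0,\qquad Q_iX=P_i\xi_i\quad\text{a.s.} \tag{3}$$
Every solution has one: draw $X$, then draw $\xi_i$ from the conditional law of $\gamma_0$ given $P_i\xi_i=Q_iX$.

We say that $P$ is *rigid* for $\gamma_0$ if $\mathcal L(\xi_i)=\mathcal L(X)$ for all $i$, in every realisation of every solution.

**Property 3.1.1 — Rigidity implies unicity**

If $P$ is rigid, every solution of (BRP) is trivial.

*Proof*

All the spaces have dimension $d$, so $X=T\xi_1$ and $\xi_i=g_i\xi_1$ for deterministic invertible matrices. Comparing laws gives $\gamma=T\#\gamma_0$ and $g_i\in G$. By (3), $(Q_iT-P_ig_i)\xi_1=0$ almost surely, and hence $Q_iT=P_ig_i$. ∎

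### 3.2 Some genericity results

A realisation may depend on $P$ in an arbitrary way. The next lemma limits the algebraic relations that this dependence can create. Fixing one typical point and applying Fubini's theorem is the device used for almost-sure injectivity in [1].

**Lemma 3.2.1 — Genericity over a small set**

Let $\mathbb K\subset\mathbb R$ be a countable field, $\mu$ a probability measure on $\mathbb R^a$, and $1\le j\le n$ integers. Let $Y\subset\mathbb R^b$ be $\sigma$-compact with $\dim_HY<j$. For Lebesgue-almost every $\theta\in\mathbb R^n$, we have
$$\operatorname{trdeg}\big(\mathbb K(\theta,z,y)/\mathbb K(z,y)\big)>n-j$$
for $\mu$-almost every $z$ and every $y\in Y$. When $j=1$, this says that $\theta$ is generic over $\mathbb K(z,y)$.

*Proof*

Suppose the inequality fails at $(\theta,z,y)$. We can then split the coordinates as $\theta=(\theta',\theta'')$, with $\theta'\in\mathbb R^j$ algebraic over $\mathbb K(\theta'',z,y)$. Clearing denominators in its minimal polynomial, each coordinate of $\theta'$ is a simple root of a polynomial with coefficients in $\mathbb K[\theta'',z,y]$.

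There are countably many such systems of equations. By the implicit function theorem, all failing triples therefore lie on countably many graphs $\theta'=F(\theta'',z,y)$, each $F$ being smooth on an open set.

The pairs $(\theta,z)$ that lie on one of these graphs for some $y\in Y$ form a $\sigma$-compact set. For fixed $z$, its section is a countable union of locally Lipschitz images of subsets of $\mathbb R^{n-j}\times Y$. By (1), the section has dimension less than $n$, so it is Lebesgue-null. Fubini's theorem concludes. ∎

We also need a special case of Rado's theorem on independent transversals [11].

**Lemma 3.2.2 — Dependent transversals**

Let $V_0,\dots,V_d$ be $d$-dimensional subspaces of a real vector space. If every tuple in $V_0\times\dots\times V_d$ is linearly dependent, then $V_0=\dots=V_d$.

*Proof*

Suppose, after relabelling, that $V_0\ne V_1$. Choose successively independent vectors $f_a\in V_a$ for $2\le a\le d$, and let $S$ be their span. Modulo $S$, the spaces $V_0$ and $V_1$ are both nonzero, and their sum has dimension at least 2. We can thus choose $f_0\in V_0$ and $f_1\in V_1$ independent modulo $S$, a contradiction. ∎

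### 3.3 Almost-sure blind unicity

**Theorem 3.3.1 — Blind unicity at the threshold $D>d$**

Let $\gamma_0$ be spanning with $\dim_P\gamma_0<\frac1{d(d+1)}$. This includes every spanning measure carried by a finite or countable set. Assume $\mathcal H_{\mathbb P}$ and $D>d$.

Almost surely, $P$ is rigid. The solutions of (BRP) are then exactly the pairs (2).

*Proof*

— *Step 1: the exceptional set*

A *selection* is a list $u=(u_0,\dots,u_d)$ of $d+1$ distinct rows among the $D$ rows of $P$. Write $i(a)$ for the index of the map containing $u_a$. Apply Lemma 3.2.1 with
$$\theta=u,\qquad\mathbb K=\mathbb Q,\qquad\mu=\gamma_0^{\otimes(d+1)},\qquad Y=Z^{d(d+1)},\qquad j=1.$$
Fix $P$ for which its conclusion holds for all of the finitely many selections. This condition involves no solution of (BRP).

— *Step 2: the spaces $\mathcal L(\xi_i)$ coincide*

Consider a realisation and a selection. Draw $d+1$ independent copies of the realisation, and let $A_a\in\mathcal M_{d+1,d}(\mathbb R)$ have the copies of $\xi_{i(a)}$ as its rows. Then $A_0$ has law $\mu$, and $(A_1,\dots,A_d)\in Y$ almost surely. By Step 1, $u$ is almost surely generic over $\mathbb Q(A_0,\dots,A_d)$.

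By (3), the $d+1$ variables $u_a\cdot\xi_{i(a)}$ belong to $\mathcal L(X)$, which has dimension at most $d$. Hence $\det(A_0u_0,\dots,A_du_d)=0$ almost surely. Genericity turns this into a polynomial identity: almost surely,
$$\forall w_0,\dots,w_d\in\mathbb R^d,\quad\det(A_0w_0,\dots,A_dw_d)=0. \tag{4}$$

Suppose that the variables $w_a\cdot\xi_{i(a)}$ were linearly independent for some $w_0,\dots,w_d$. The support of their joint law would contain a basis of $\mathbb R^{d+1}$. With positive probability, the $d+1$ copies would fall close to this basis, contradicting (4).

Lemma 3.2.2 now shows that the spaces $\mathcal L(\xi_{i(a)})$ coincide. Any two indices occur together in some selection. Thus all the $\mathcal L(\xi_i)$ are equal to one space $V$.

— *Step 3: $V=\mathcal L(X)$*

Keep a selection, and write $\xi_{i(a)}=h_a\xi_{i(0)}$ with $h_a$ invertible. Then $A_a=A_0h_a^T$. With positive probability $A_0$ has rank $d$, in which case the entries of $h_a$ belong to $\mathbb Q(A_0,A_a)$. Therefore $u$ is generic over $\mathbb Q(h_1,\dots,h_d)$.

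It follows that $h_1^Tu_1,\dots,h_d^Tu_d$ are linearly independent. The variables $u_a\cdot\xi_{i(a)}$ thus span $V$, so $V\subset\mathcal L(X)$. Equality follows from the dimensions. ∎

### 3.4 Discussing the threshold

**Property 3.4.1 — Failure for $D\le d$**

Let $\gamma_0$ be spanning and finitely supported, and assume $\mathcal H_{\mathbb P}$ and $D\le d$. Almost surely, (BRP) has a solution whose measure is not $T\#\gamma_0$ for any $T\in GL_d(\mathbb R)$.

*Proof*

Place $\nu_1\otimes\dots\otimes\nu_p$ on $\mathbb R^D\times\{0\}$, and take coordinate projections for the $Q_i$. If $D<d$, this measure is not spanning. If $D=d$, then $p\ge2$ and it almost surely has $L^p>L$ atoms, where $L\ge2$ is the number of atoms of $\gamma_0$. ∎

Theorem 3.3.1 also contains Theorem 2.2.1. Indeed, let $\gamma_0$ be finitely supported and $P_i\#\gamma=P_i\#\gamma_0$ for all $i$. Averaging both measures with the uniform measure on the canonical basis, we may assume that $\gamma_0$ is spanning. Then (2) gives $P_i(T-g_i)=0$.

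For a canonical basis vector $e$ and a selection $u$, the vectors $(u_a,\,u_a\cdot g_{i(a)}e)$ are orthogonal to $(Te,-1)$, hence dependent. Almost surely $P$ is generic over the field generated by the entries of the finite group $G$, so they are dependent for every value of $u$. By Lemma 3.2.2, the vectors $g_{i(a)}e$ coincide. Hence all the $g_i$ are equal to one $g\in G$. Finally $T=g$, because the rows of $P$ span $\mathbb R^d$, and so $\gamma=\gamma_0$.

## 4 The Critical Dimension

In §§4.1–4.3, $\gamma_0$ is spanning and compactly supported, with $\dim_H\gamma_0<1$. We denote by $\mathbb K$ the countable field generated by its moments.

### 4.1 Differentiating the moments

Locating unknown views through moments goes back to [4, 2], and arguments with algebraically independent coordinates are standard in unlabelled rigidity theory [5]. We combine these ideas with Lemma 3.2.1.

A *derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ satisfying Leibniz's rule. We use two facts, valid for any subfield $\mathbb F\subset\mathbb R$ [8, Chapter VIII, §5].

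- (D1) If $\theta$ is generic over $\mathbb F$, then $\partial\theta$ can be prescribed arbitrarily among derivations vanishing on $\mathbb F$.
- (D2) A real number is algebraic over $\mathbb F$ if and only if every derivation vanishing on $\mathbb F$ vanishes on it.

Write $m_j(u):=\int(u\cdot z)^j\,\mathrm d\gamma_0(z)$, and denote Jacobian matrices by a prime.

**Lemma 4.1.1 — Moments as local coordinates**

There exist degrees $1\le j_1<\dots<j_d$ such that $M_0:=(m_{j_1},\dots,m_{j_d})$ satisfies $\det M_0'\not\equiv0$. Moreover, $G$ is finite.

*Proof*

By Lemma 3.2.1, we can choose $u$ generic over $\mathbb Q(z,y)$ for $\gamma_0$-almost every $z$ and every $y\in Z$. Then $z\mapsto u\cdot z$ is injective on a $\sigma$-compact set of full mass.

Let $w$ be orthogonal to all the gradients
$$\nabla m_j(u)=j\int z\,(u\cdot z)^{j-1}\mathrm d\gamma_0(z),\qquad j\ge1.$$
The push-forward of the signed measure $(w\cdot z)\,\mathrm d\gamma_0(z)$ by $z\mapsto u\cdot z$ has compact support and vanishing moments, so it is zero. By injectivity the signed measure is itself zero. As $\gamma_0$ is spanning, $w=0$. Thus $d$ of the gradients form a basis.

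The group $G$ is closed and preserves the positive definite matrix of second moments, so it is a compact Lie group. For $A$ in its Lie algebra, differentiating $M_0(e^{tA^T}u)=M_0(u)$ gives $M_0'(u)A^Tu=0$ for all $u$. Hence $A=0$, and $G$ is finite. ∎

We fix such degrees, and denote the number of coefficients of $d$ forms of these degrees by
$$N:=\sum_{a=1}^d\binom{j_a+d-1}{d-1}. \tag{5}$$

**Lemma 4.1.2 — From one coordinate to the whole point**

Let $M:\mathbb R^d\to\mathbb R^d$ be a polynomial map with coefficient list $\mathbf m$. Let $u,q,x,z\in\mathbb R^d$ satisfy
$$M(q)=M_0(u),\qquad q\cdot x=u\cdot z.$$
If $u$ is generic over $\mathbb K(\mathbf m,x,z)$, then $M'(q)$ and $M_0'(u)$ are invertible, and
$$z=B^Tx,\qquad\text{where } B:=M'(q)^{-1}M_0'(u).$$
Furthermore, the entries of $B$ are algebraic over $\mathbb K(\mathbf m,u)$.

*Proof*

Genericity gives $\det M_0'(u)\ne0$. Given $w\in\mathbb R^d$, (D1) provides a derivation vanishing on $\mathbb K(\mathbf m,x,z)$ with $\partial u=w$. Applying it to both equations yields
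$$M'(q)\,\partial q=M_0'(u)w,\qquad\partial q\cdot x=w\cdot z.$$
Since $w$ is arbitrary, $M'(q)$ is onto, and $\partial q=Bw$. The second equation then gives $z=B^Tx$.

A derivation vanishing on $\mathbb K(\mathbf m,u)$ satisfies $M'(q)\,\partial q=0$. By (D2), $q$ is algebraic over this field, and so is $B$. ∎

Note that $B$ does not depend on $(x,z)$. This allows us to reduce rigidity to a single inclusion.

**Lemma 4.1.3 — One index is enough**

Under $\mathcal H_{\mathbb P}$, the following holds almost surely. In every realisation where $\mathcal L(\xi_j)\subset\mathcal L(X)$ for some $j$, we have $\mathcal L(\xi_i)=\mathcal L(X)$ for all $i$.

*Proof*

Let $u_i$ be the first row of $P_i$. Fix $P$ such that each $u_i$ satisfies Lemma 3.2.1 over $\mathbb K$, with $\mu=\gamma_0$ and $Y=Z$, whose dimension is less than 1.

By dimension, $\mathcal L(\xi_j)=\mathcal L(X)$. Thus $u_i\cdot\xi_i=q\cdot\xi_j$ for a deterministic $q$, and taking moments gives $M_0(q)=M_0(u_i)$. For almost every outcome, $u_i$ is generic over $\mathbb K(\xi_i,\xi_j)$. Lemma 4.1.2 with $M=M_0$ gives $\xi_i=B^T\xi_j$, where $B$ is deterministic and invertible. ∎

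### 4.2 Two maps with a common line

When $d_1+d_2>d$, two views share a one-dimensional marginal. This is the basis of the common-line method in electron microscopy [6].

**Theorem 4.2.1 — Blind unicity from two maps**

Let $\gamma_0$ be spanning and compactly supported, with $\dim_H\gamma_0<1$. Assume $\mathcal H_{\mathbb P}$ and $d_1+d_2>d$. Almost surely, $P$ is rigid.

*Proof*

Let $\bar P_1,\bar P_2$ consist of some rows of $P_1,P_2$, with $d+1$ rows in total. Almost surely they have full row rank, and $\bar P=(\bar P_1,\bar P_2)$ is generic over $\mathbb K(z,y)$ for $\gamma_0$-almost every $z$ and every $y\in Z$. Consider
$$\mathcal R:=\{a=(a_1,a_2):\ \|a_1\|=1,\ \ m_j(\bar P_1^Ta_1)=m_j(\bar P_2^Ta_2)\ \text{ for all }j\ge1\}.$$
By Hilbert's basis theorem, $\mathcal R$ is defined by finitely many polynomial equations over $\mathbb K(\bar P)$. The equation for $j=2$ shows that $a_2\ne0$ on $\mathcal R$.

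— *Step 1: the algebraic points of $\mathcal R$*

Let $a\in\mathcal R$ be algebraic over $\mathbb K(\bar P)$. Let $\xi_1,\xi_2\sim\gamma_0$ be coupled in any way such that
$$a_1\cdot\bar P_1\xi_1=a_2\cdot\bar P_2\xi_2\quad\text{a.s.} \tag{6}$$
Then $U:=\mathcal L(\bar P_1\xi_1,\bar P_2\xi_2)$ has dimension at most $d$. We claim that $\mathcal L(\xi_1)=\mathcal L(\xi_2)=U$.

Fix $w\in\mathbb R^d$. For almost every outcome, (D1) provides a derivation vanishing on $\mathbb K(\xi_1,\xi_2)$ with $\partial\bar P_1=a_1w^T$ and $\partial\bar P_2=0$. All these derivations agree on $\mathbb K(\bar P)$. Applying (D2) to their differences, we see that $\dot a:=\partial a$ does not depend on the outcome. Differentiating (6) gives
$$w\cdot\xi_1=\dot a_2\cdot\bar P_2\xi_2-\dot a_1\cdot\bar P_1\xi_1\quad\text{a.s.}$$
Hence $\mathcal L(\xi_1)\subset U$. Taking instead $\partial\bar P_1=0$ and $\partial\bar P_2=a_2w^T$ gives $\mathcal L(\xi_2)\subset U$. The claim follows from the dimensions.

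— *Step 2: every point of $\mathcal R$ is algebraic*

For $a\in\mathcal R$, the two sides of (6) have the same moments and bounded supports. They have the same law, so a coupling satisfying (6) exists.

If $a$ is algebraic, Step 1 gives $\xi_2=g\xi_1$ with $g\in G$, and hence $\bar P_1^Ta_1=g^T\bar P_2^Ta_2$. The $d\times(d+1)$ matrix $(\bar P_1^T,-g^T\bar P_2^T)$ has rank $\dim U=d$. Each $g$ therefore accounts for at most two points, and $\mathcal R$ has finitely many algebraic points.

The real numbers algebraic over $\mathbb K(\bar P)$ form a real closed field. By the Tarski–Seidenberg transfer principle [3, §5.2], a first-order statement with parameters in that field holds there if and only if it holds in $\mathbb R$. Apply this to the statement that the points just listed are the only solutions of the equations of $\mathcal R$. We conclude that $\mathcal R$ has no other point.

— *Step 3: conclusion*

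In any realisation, the $d+1$ coordinates of $(\bar P_1\xi_1,\bar P_2\xi_2)$ lie in $\mathcal L(X)$. They satisfy a nontrivial relation (6). Here $a_1\ne0$, since the coordinates of $\bar P_2\xi_2$ are linearly independent. After normalisation, $a\in\mathcal R$.

Steps 1 and 2 give $\mathcal L(\xi_1)=U\subset\mathcal L(X)$, and Lemma 4.1.3 concludes. ∎

### 4.3 Maps of arbitrary rank

**Theorem 4.3.1 — Blind unicity below dimension one**

Let $\gamma_0$ be spanning and compactly supported, with $s:=\dim_P\gamma_0<1$. Let $N$ be given by (5), and let $p_0$ be an integer with
$$p_0>\frac{N+d}{1-s}.$$
Assume $\mathcal H_{\mathbb P}$ and $p\ge2p_0$. Whatever the ranks $d_i$, almost surely $P$ is rigid.

*Proof*

— *Step 1: the exceptional set*

Let $I,J$ be disjoint sets of $p_0$ indices, and let $u_i$ be the first row of $P_i$. By (1), the set $Y:=\mathbb R^{N+d}\times Z^{p_0}$ has dimension less than $p_0$. Apply Lemma 3.2.1 to $\theta=(u_i)_{i\in I\cup J}$, with $\mu=\gamma_0^{\otimes p_0}$ and $j=p_0$. Almost surely, we obtain:

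(a) For every $y\in Y$, some $u_j$ with $j\in J$ is generic over $\mathbb K(y)$.

(b) For $\mu$-almost every $z$ and every $y\in Y$, some $u_i$ with $i\in I$ is generic over $\mathbb K(z,y,(u_j)_{j\in J})$.

Indeed, if either statement failed, each of $p_0$ rows would lower the transcendence degree of $\theta$ by at least one. Fix $P$ satisfying (a), (b) and Lemma 4.1.3.

— *Step 2: each outcome has a good index*

Consider a realisation, and discard a null set so that (3) and $\xi_i\in Z$ hold at every outcome. Let $q_i$ be the first row of $Q_i$, and let $\tilde X$ be the orthogonal projection of $X$ onto the span of the $q_i$. Since $q_i\cdot\tilde X=u_i\cdot\xi_i$, the vector $\tilde X$ is bounded. The polynomial map
$$M(q):=\big(\mathbb E[(q\cdot\tilde X)^{j_a}]\big)_{1\le a\le d}$$
has a coefficient list $\mathbf m\in\mathbb R^N$, and $M(q_i)=M_0(u_i)$.

When $M'(q_i)$ is invertible, set $B_i:=M'(q_i)^{-1}M_0'(u_i)$. Call $i$ *good* at an outcome $\omega$ if $B_i$ is defined, invertible and algebraic over $\mathbb K(\mathbf m,u_i)$, and if
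$$\xi_i(\omega)=B_i^T\tilde X(\omega).$$
Apply (a) with $y=(\mathbf m,\tilde X(\omega),(\xi_j(\omega))_{j\in J})$. By Lemma 4.1.2, every outcome $\omega$ has a good index $j(\omega)\in J$.

— *Step 3: one index is good at almost every outcome*

Suppose that each $i\in I$ fails to be good with positive probability. For independent outcomes $(\omega_i)_{i\in I}$, the tuple $z:=(\xi_i(\omega_i))_{i\in I}$ has law $\mu$. We can therefore choose these outcomes so that (b) applies to $z$, and so that no $i\in I$ is good at $\omega_i$. Set
$$y:=\big(\mathbf m,\,0,\,(\xi_{j(\omega_i)}(\omega_i))_{i\in I}\big)\in Y,\qquad\mathbb F:=\mathbb K\big(z,y,(u_j)_{j\in J}\big).$$
By Step 2, each vector
$$\tilde X(\omega_i)=B_{j(\omega_i)}^{-T}\,\xi_{j(\omega_i)}(\omega_i)$$
is algebraic over $\mathbb F$. By (b), some $u_i$ with $i\in I$ is generic over $\mathbb F$, hence also over $\mathbb F(\tilde X(\omega_i))$. Lemma 4.1.2 makes $i$ good at $\omega_i$, a contradiction.

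Thus $\xi_i=B_i^T\tilde X$ almost surely for some $i$. This gives $\mathcal L(\xi_i)\subset\mathcal L(X)$, and Lemma 4.1.3 concludes. ∎

### 4.4 The critical case

**Theorem 4.4.1 — Failure for any number of maps**

Let $1\le k<d$. There is a spanning probability measure $\gamma_0$, supported on finitely many ellipsoids of dimension at most $\lfloor d/(d+1-k)\rfloor$, with the following property.

For every $p$ and all ranks $d_i\le k$, almost surely under $\mathcal H_{\mathbb P}$, the solutions of (BRP) include a continuum of spanning measures, none of which is a linear image of another.

For $k\le(d+1)/2$, the dimension bound equals 1. An ellipsoid of dimension 0 is understood as a pair of points.

*Proof*

— *Step 1: the measures*

Let $n:=d+1-k\ge2$. Split $\mathbb R^{d+1}$ into orthogonal subspaces $V_1,\dots,V_n$ of dimensions
$$1\le n_a\le\lceil(d+1)/n\rceil=\lfloor d/n\rfloor+1.$$
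Write $v_a$ for the component of $v$ in $V_a$. Let $\rho$ be the mixture of the uniform measures on the unit spheres of the $V_a$, with weights $n_a/(d+1)$. It is invariant under $H:=\prod_aO(V_a)$, and its matrix of second moments is $I/(d+1)$.

For a unit vector $\ell$, let $\pi_\ell$ be the orthogonal projection onto $\ell^\perp\simeq\mathbb R^d$, and let $\gamma_\ell:=\pi_\ell\#\rho$. Fix $\ell$ with all $\ell_a\ne0$, and take $\gamma_0:=\gamma_\ell$. Since $\pi_\ell$ is injective on each $V_a$, the support is as stated.

— *Step 2: nearby measures are solutions*

Let $E_i\subset\ell^\perp$ be the row space of $P_i$, and let $K_i:=\operatorname{Ker}(P_i\pi_\ell)$. Thus $K_i$ is the orthogonal complement of $E_i$ in $\mathbb R^{d+1}$, and $\ell\in K_i$.

Consider $\Phi(v):=(\|v_a\|^2)_{a\le n}$. The restriction $\Phi|_{K_i}$ is a submersion at $\ell$ exactly when $E_i$ contains no nonzero combination of the $\ell_a$. This holds almost surely, because $\operatorname{Span}(\ell_a)_a\cap\ell^\perp$ has dimension $n-1=d-k\le d-d_i$.

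Each $\Phi(K_i)$ then contains a neighbourhood of $\Phi(\ell)$. For every unit vector $\ell'$ close enough to $\ell$, there are $v^{(i)}\in K_i$ with $\Phi(v^{(i)})=\Phi(\ell')$. Choose $h_i\in H$ with $h_i\ell'=v^{(i)}$. The map $P_i\pi_\ell h_i$ vanishes at $\ell'$, so it factors as $Q_i\pi_{\ell'}$. Hence
$$Q_i\#\gamma_{\ell'}=(P_i\pi_\ell h_i)\#\rho=P_i\#\gamma_0.$$

— *Step 3: a linear invariant*

Every $\gamma_{\ell'}$ has second-moment matrix $I/(d+1)$. A linear map sending one of them to another is therefore an isometry, and it preserves
$$\int\|x\|^4\,\mathrm d\gamma_{\ell'}(x)=\int\big(1-(v\cdot\ell')^2\big)^2\mathrm d\rho(v)=1-\frac2{d+1}+\frac3{d+1}\sum_{a=1}^n\frac{\|\ell'_a\|^4}{n_a+2}.$$
This is a strictly convex function of $\Phi(\ell')$, which ranges over a neighbourhood of an interior point of the simplex. It takes a continuum of values. ∎

For example, consider planar views of spanning, compactly supported measures in $\mathbb R^3$. Two unknown random views determine any fixed measure of Hausdorff dimension below 1, up to a linear map. No number of them determines the measure above, which is carried by two concentric ellipses. With known maps, four views identify these ellipses by [12].

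## 5 Consequences on Blind Barycentres

### 5.1 Stability

**Property 5.1.1 — The energy controls the reconstruction error**

Let $\gamma_0$ be spanning and finitely supported, and assume $\mathcal H_{\mathbb P}$ and $D>d$. Almost surely, there is a constant $C=C(\gamma_0,P,\lambda)$ such that, for every $\gamma$ with finite second moment and every $Q$,
$$\inf_{R\in\mathcal M_{d,d}(\mathbb R)}\mathrm W_2^2(R\#\gamma,\gamma_0)\le C\,\mathcal E(\gamma,Q).$$

*Proof*

Fix a rigid $P$, and let $\Pi$ be the polytope of couplings of $p$ copies of $\gamma_0$. For $(\xi_i)_i\sim\pi\in\Pi$, set $\eta:=(P_i\xi_i)_i\in\mathbb R^D$ and
$$f(\pi):=\min_{\dim F=d}\mathbb E_\pi\big[\operatorname{dist}(\eta,F)^2\big],$$
where $F$ ranges over linear subspaces of $\mathbb R^D$. The function $f$ is continuous, concave and nonnegative.

If $f(\pi_0)=0$, the coordinates of $\eta$ in a minimising $F$ define a vector $X$ as in (3). Rigidity gives $\xi_i=g_i\xi_1$ with $g_i\in G$, and $\xi_1=R_{\pi_0}\eta$ for some matrix $R_{\pi_0}$. The zero set $\Pi_0$ of $f$ is therefore finite. It contains the diagonal coupling.

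As $\Pi$ is a polytope, there is $\delta>0$ such that every ray entering $\Pi$ from a point of $\Pi_0$ stays in $\Pi$ up to distance $\delta$. Take $\delta$ smaller than half the distances between points of $\Pi_0$. Outside the open $\delta$-neighbourhood of $\Pi_0$, $f$ is bounded below by a positive constant. Concavity along the rays then gives $f(\pi)\ge c\operatorname{dist}(\pi,\Pi_0)$ on $\Pi$, with $c>0$.

Given $(\gamma,Q)$, glue optimal transport plans to obtain $X\sim\gamma$ and $(\xi_i)_i\sim\pi\in\Pi$ with $\mathbb E\|(Q_iX)_i-\eta\|^2\le\mathcal E/\min_i\lambda_i$. This also bounds $f(\pi)$. For a nearest $\pi_0\in\Pi_0$, linearity in $\pi$ gives
$$\mathbb E_\pi\|\xi_1-R_{\pi_0}\eta\|^2\le C\|\pi-\pi_0\|\le C'\mathcal E.$$
The triangle inequality concludes, with $Rx:=R_{\pi_0}(Q_ix)_i$. ∎

### 5.2 Normalised rows

The gradient solvers of [13, §5.3] constrain the rows of the unknown maps to have unit norm. We now determine when this constraint reduces the linear ambiguity to an isometry.

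**Theorem 5.2.1 — Recovery up to an isometry**

Let $\gamma_0$ be spanning and finitely supported. Draw the rows of $P$ independently and uniformly on the unit sphere, and require the rows of $Q$ to have unit norm. Set $n:=d(d+1)/2$.

1. If $D>n$, almost surely every solution satisfies $\gamma=O\#\gamma_0$ for some $O\in O(d)$.
2. If $D<n$, this conclusion almost surely fails.
3. If $D=n$, it holds almost surely when $G\subset O(d)$, but fails with positive probability for some $\gamma_0$.

*Proof*

For a pair (2), let $S:=T^{-1}T^{-T}$, which can be any positive definite matrix. The constraint on the rows reads
$$u^Tg_iSg_i^Tu=1\qquad\text{for every }i\text{ and every row }u\text{ of }P_i. \tag{7}$$
The measure $T\#\gamma_0$ is an orthogonal image of $\gamma_0$ exactly when $gSg^T=I$ for some $g\in G$. Only finitely many matrices $S$ have this property.

If $D<n$, take all $g_i=I$. Then (7) has infinitely many positive definite solutions near $I$, which proves 2.

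If $D\ge n$, then $D>d$, so all solutions are of the form (2) by Theorem 3.3.1. Fix one of the finitely many tuples $(g_i)_i$. A nonzero quadratic form vanishes on a null subset of the sphere. Adding one row at a time, the first $n$ equations of (7) are therefore almost surely independent, and they determine $S$.

If $G\subset O(d)$, this solution is $S=I$. If $D>n$, the next row $u$ is independent of $S$ and must satisfy $u^T(g_iSg_i^T-I)u=0$. Almost surely this forces $g_iSg_i^T=I$. This proves 1 and the first part of 3.

For the last part, let $e_1,\dots,e_d$ be a basis close to the canonical one. Let $g$ negate $e_1$ and fix the other vectors, the basis being chosen so that $g\notin O(d)$. Give $\pm e_1$ equal masses, and give $e_2,\dots,e_d$ other, pairwise distinct masses. Then $G=\{I,g\}$.

Consider (7) with $g_1=I$ and $g_i=g$ for $i\ge2$. For the canonical basis and generic rows, its unique solution is $I$. By continuity, for a close enough basis, it has a positive definite solution $S$ on a nonempty open set of rows. Almost surely, the rows of $P_2$ exclude $S=I$, and those of $P_1$ exclude $gSg^T=I$. ∎

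## 6 Perspectives and Conclusion

### 6.1 Perspectives

- For ranks $k>(d+1)/2$, we only locate the critical dimension between $1$ and $\lfloor d/(d+1-k)\rfloor$. Its exact value remains open.
- The number of maps in Theorem 4.3.1 depends on $\gamma_0$ through $N$. We do not know whether it can be bounded in terms of $d$ and $s$ alone. We also do not claim that the dimension bound in Theorem 3.3.1 is optimal.

### 6.2 Conclusion

For a spanning discrete measure, withholding the maps costs no additional projection. As soon as the ranks add up to more than $d$, the push-forwards almost surely determine both the measure and the maps, up to the unavoidable ambiguities (2). For spanning, compactly supported measures and ranks at most $(d+1)/2$, blind reconstruction from finitely many maps remains possible below packing dimension 1, and can fail at dimension 1.
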